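# Selective Convexification for Exact Convex Hull Pricing: The Optimal Competitive Ratio and an Iterative Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Exact convex hull prices can be read from a linear program that describes every generator by its convex hull, but these descriptions are large. Yu, Guan, and Chen proposed to convexify only selected generators, without a guarantee on exactness or on the number selected. We determine how well this selection can be made. In our model, each generator has known inner and outer polyhedral approximations, and its hull is revealed only when it is convexified. Let $m$ be the number of system-wide constraints, and let $k^*$ be the fewest generators whose hulls close the gap between the inner and outer programs. We prove that a deterministic algorithm, with no bound on its running time, makes the pricing program exact after convexifying at most $(m+1)k^*$ generators. The factor $m+1$ is best possible in this model. We also give a polynomial-time algorithm that reaches exactness within $2k^*$ iterations and $4(m+1)k^*$ generators. Under a condition that excludes ties, both algorithms also recognize exactness, and $k^*$ is the size of the smallest exact selection. In contrast, the existing selection rule can convexify $n-1$ of $n$ generators when $m=k^*=1$.

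**Index Terms**—Convex hull pricing, iterative algorithm, competitive ratio, Tverberg's theorem.

## Nomenclature

*A. Sets and Dimensions*

- $\mathcal G$, $n$: set and number of generators.
- $m$: number of system-wide constraints.
- $A_i,P_i,Q_i$: inner approximation, convex hull, and relaxation of generator $i$.
- $S,\Gamma$: sets of convexified generators.

*B. Parameters*

- $p$: right-hand side of the system-wide constraints.
- $\bar Z$: cost of the operator's schedule.
- $b_i$: cost of convexifying generator $i$.

*C. Variables*

- $w_i=(y_i,z_i)$: contribution of generator $i$ to the system-wide constraints, and its cost.
- $\gamma,c$: price vectors.
- $s_i,\kappa_i$: weight and counter of generator $i$.

## I. Introduction

Start-up and no-load costs make electricity markets nonconvex, so independent system operators (ISOs) supplement energy prices with uplift payments. Convex hull prices minimize these payments [2], [3]. They are the dual values of a linear program (LP) in which each generator is represented by its convex hull [4].

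There are two main ways to obtain them exactly. One uses extended formulations of the hulls [1], [5]–[7], whose size is cubic in the number of periods when ramping constraints are present. The other uses decomposition, and consults the hulls through pricing or separation subproblems [8]–[10]. In both, much of the work goes into the exact treatment of individual generators.

Yu, Guan, and Chen [1] observed that this work can often be avoided. Their iterative algorithm starts from compact relaxations and inserts the extended formulation only for generators that it judges necessary. On Midcontinent ISO instances, this reduced solution times from hours to minutes. However, the algorithm sometimes stops before the price is exact, and its selection is not compared with the best possible one.

The difficulty is that the necessary generators depend on the exact price, which in turn depends on hulls that have not yet been examined. In this paper, we show that this costs exactly a factor $m+1$ in the worst case, whatever the number of generators. Our benchmark $k^*$ is the fewest hulls that, together with known inner and outer approximations, determine the minimum uplift. The main contributions are as follows.

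1. We prove that $(m+1)k^*$ convexifications suffice to make the pricing LP exact (Theorem 1). When hulls are revealed only by convexification, no deterministic algorithm has a smaller factor, and randomization gains at most a constant (Theorem 4). The optimal algorithm is not claimed to be efficient.
2. We give a polynomial-time algorithm with factor arbitrarily close to $2(m+1)$. With factor $4(m+1)$, it needs at most $2k^*$ iterations to reach exactness, and it also has a guarantee when stopped early (Theorem 2). For general polyhedral resources, deterministic algorithms need $k^*$ iterations unless they convexify about $n/k^*$ generators (Theorem 5).
3. Given bounds on $k^*$ and on the prices, a randomized variant reaches relative accuracy $\epsilon$ in $O(m\log(1/\epsilon))$ batches of $O(mk)$ generators, where $k$ is the bound on $k^*$ (Theorem 3).

Reaching exactness and recognizing it are different tasks. They coincide under Condition 1 below. Without such a condition, recognition admits no factor independent of $n$.

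The closest earlier work concerns computing with uncertain or priced information [11]–[15]. There, one looks for small "witness sets" that every successful query set must meet [12]. For selecting a cheapest set, the ratio grows with the size of the sets [13]. Our use of fractional witness sets and counters follows Cicalese and Laber [15]. The weights in Section V are the $\ell_1$ sensitivities of the sampling literature [17], [18], and the half-mass condition used there is familiar from $\ell_1$ decoding [19]. What is new, to our knowledge, is that every block-structured LP has a fractional witness set of weight $m+1$, and that one of weight $2(m+1)$ can be derived from a single pricing LP.

Section II states the model, and Section III treats two special cases. Section IV proves the optimal upper bound. Section V gives the iterative algorithms, Section VI gives the lower bounds, and Section VII concludes.

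## II. Convex Hull Pricing and Selective Convexification

Let the system-wide constraints be $\sum_i E_ix_i\ge p$, with $p\in\mathbb R^m$. We record a schedule of generator $i$ as $w_i=(y_i,z_i)\in\mathbb R^{m+1}$, where $y_i=E_ix_i$ and $z_i$ is its cost. Its profit at price $\gamma\ge0$ is
$$\rho(\gamma,w_i)=\gamma^\intercal y_i-z_i .$$

Let $P_i$ be the convex hull of these points. We assume nonempty polytopes
$$A_i\subseteq P_i\subseteq Q_i ,$$
and that points of the sets $A_i$ can meet the system-wide constraints. For example, $Q_i$ may come from the 3-bin relaxation, and $A_i$ from the dispatch problem at the ISO's commitment, with cost variables capped. Both formulations are compact. No other property of the generators is used.

Write $\pi_i^-(\gamma)\le\pi_i(\gamma)\le\pi_i^+(\gamma)$ for the maximum profits over $A_i$, $P_i$, and $Q_i$. These functions are convex. The uplift payment [1], [3] is
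$$U(\gamma)=\bar Z-\gamma^\intercal p+\sum_{i\in\mathcal G}\pi_i(\gamma).$$
Its minimum over $\gamma\ge 0$ is $V^*$, and its minimizers are the convex hull prices.

For $\Gamma\subseteq\mathcal G$, the pricing LP is
$$(P^+_\Gamma):\quad \min\Big\{\sum_i z_i:\ \sum_i y_i\ge p,\ \ w_i\in P_i\ (i\in\Gamma),\ \ w_i\in Q_i\ (i\notin\Gamma)\Big\}.$$
This is problem (P1) of [1]. Replacing $Q_i$ by $A_i$ gives $(P^-_\Gamma)$. Define
$$U^\pm_\Gamma(\gamma)=\bar Z-\gamma^\intercal p+\sum_{i\in\Gamma}\pi_i(\gamma)+\sum_{i\notin\Gamma}\pi_i^\pm(\gamma),\qquad V^\pm(\Gamma)=\min_{\gamma\ge0}U^\pm_\Gamma(\gamma).$$

By LP duality, $V^\pm(\Gamma)$ equals $\bar Z$ minus the optimal cost of $(P^\pm_\Gamma)$. For $\Gamma\subseteq\Gamma'$,
$$U^-_\Gamma\le U^-_{\Gamma'}\le U\le U^+_{\Gamma'}\le U^+_\Gamma. \tag{1}$$
In particular, every optimal dual vector of $(P^+_\Gamma)$ has uplift at most $V^+(\Gamma)$. If $w$ is feasible for $(P^+_\Gamma)$ and $\gamma\ge0$, then
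$$U^+_\Gamma(\gamma)-\Big(\bar Z-\sum_i z_i\Big)=\gamma^\intercal\Big(\sum_i y_i-p\Big)+\sum_{i\in\Gamma}\big[\pi_i(\gamma)-\rho(\gamma,w_i)\big]+\sum_{i\notin\Gamma}\big[\pi_i^+(\gamma)-\rho(\gamma,w_i)\big], \tag{2}$$
and every term on the right is nonnegative.

We call $\Gamma$ *exact* if $V^+(\Gamma)=V^*$. Every optimal dual vector of $(P^+_\Gamma)$ is then a convex hull price. We call $\Gamma$ a *certificate* if $V^+(\Gamma)=V^-(\Gamma)$. By (1), certificates are exact. Let $k^*$ be the smallest size of a certificate, and let
$$\varepsilon_k=\min\{V^+(\Gamma)-V^-(\Gamma):|\Gamma|\le k\}.$$

An algorithm knows $p$ and all $A_i,Q_i$. It learns $P_i$ only by *convexifying* generator $i$, that is, by adding $i$ to its set $S$. If $S$ is not a certificate, the two completions $P_i=A_i$ and $P_i=Q_i$ for $i\notin S$ have different minimum uplifts. Thus $V^*$ cannot be determined with fewer than $k^*$ convexifications, even by lucky guesses.

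## III. Results for Two Special Cases

### A. Generators that are fractional at the wrong price

Algorithm IA1 of [1] convexifies every candidate generator whose relaxed self-schedule is fractional at the current price. This can be far from optimal.

**Proposition 1.** For every $n\ge2$, there is a two-period instance with $n$ thermal generators and $m=k^*=1$ on which IA1 convexifies at least $n-1$ generators.

*Proof:* Consider a generator with zero capacity in period 1 and output range $[0,2\beta]$ in period 2. Its start-up ramp limit is zero, its other ramp limits are $2\beta$, and its minimum up and down times are one. Its only costs are $H\beta$ for being on in period 1 and $K(x-\beta)^+$ for output $x$ in period 2, where $H\ge K>0$.

Positive output requires being on in period 1, so the convex envelope of the cost is $(H+K)x/2$. In the relaxation, the period-1 commitment only has to satisfy $x\le2\beta u_1$. The relaxed cost is therefore $Hx/2+K(x-\beta)^+$, attained only with $u_1=x/(2\beta)$.

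Give generator 1 the data $(\beta,H,K)=(1,2,2)$, and all others $(1/(4n),5,1)$. Require a total output of at least $3/2$ in period 2. The ISO commits generator 1 only, and the sets $A_i$ use this commitment.

The relaxed marginal costs are $1$ and $3$ for generator 1, and $5/2$ and $7/2$ for the others. Hence the first price is $3$. At this price, each of the other generators chooses $u_1=1/2$, so IA1 convexifies all of them.

However, the envelope of generator 1 has marginal cost $2<5/2$. Both $(P^+_{\{1\}})$ and $(P^-_{\{1\}})$ have cost $3$, while $(P^+_\emptyset)$ is cheaper. Thus $k^*=1$. ∎

### B. Instances without ties

The next condition plays the role of open uncertainty intervals in [12], [13].

**Condition 1.** For every $i$, each point of $P_i$ that maximizes profit over $Q_i$ at some price lies in $A_i$.

For the relaxation of a mixed-integer formulation, this holds if $A_i$ contains every integral schedule that is optimal for the relaxation at some price. These are the schedules accepted by the integrality test of [1]. Such an $A_i$ need not have a compact formulation.

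**Proposition 2.** Under Condition 1, every exact set is a certificate. Hence $k^*$ is the smallest size of an exact set.

*Proof:* Let $\Gamma$ be exact, let $\gamma$ minimize $U^+_\Gamma$, and let $w$ solve $(P^+_{\mathcal G})$. The left side of (2) is zero. For $i\notin\Gamma$, the point $w_i\in P_i$ therefore maximizes profit over $Q_i$, so it lies in $A_i$. Thus $w$ is feasible for $(P^-_\Gamma)$, and $V^-(\Gamma)=V^*$. ∎

**Remark 1.** Some condition is needed to recognize exactness. Take $m=p=1$ and one known generator with hull $\mathrm{conv}\{(0,0),(1,1)\}$. Let all others have $A_i=\{(0,0)\}$, $Q_i=\mathrm{conv}\{(0,0),(1,0)\}$, and $P_i\in\{A_i,Q_i\}$. If exactly one of them has $P_i=Q_i$, then $k^*=1$ and the empty set is exact. Proving this requires finding that generator, which can take $n-1$ convexifications.

## IV. The Optimal Ratio for General Instances

Let $b_i>0$ be the cost of convexifying generator $i$, such as the size of its extended formulation. For any vector $b$, write $b(\Gamma)=\sum_{i\in\Gamma}b_i$.

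**Theorem 1.** There is a deterministic algorithm, with no bound on its running time, that on every instance reaches an exact set $S$ satisfying
$$b(S)\le(m+1)\,b(\Gamma)\quad\text{for every certificate }\Gamma .$$
Under Condition 1, it stops at this set. For $m\ge1$, no smaller factor is possible, even with $b_i=1$ and under Condition 1.

### A. Scenarios

Fix the current set $S$, and in this section reset $A_i=Q_i=P_i$ for $i\in S$. A *scenario* is a market outcome that is still conceivable and would show that $S$ is not exact. Formally, it is a pair $(\gamma,w)$, with $\gamma\ge0$ and $w_i\in Q_i$, such that
$$\sum_i y_i\ge p,\qquad \gamma^\intercal\Big(\sum_i y_i-p\Big)=0, \tag{3}$$
$$\rho(\gamma,w_i)\ge\pi_i^-(\gamma)\ \ \forall i,\qquad \bar Z-\sum_i z_i<V^+(S). \tag{4}$$

Generator $i$ is *settled* in the scenario if $w_i\in A_i$ and $\rho(\gamma,w_i)=\pi_i^+(\gamma)$. Members of $S$ are always settled. Summing the first part of (4) over $i$ and using (3) gives
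$$U^-_S(\gamma)\le\bar Z-\sum_i z_i<V^+(S). \tag{5}$$

We use Tverberg's theorem [16]: a list of at least $(r-1)(m+1)+1$ points in $\mathbb R^m$, not necessarily distinct, can be partitioned into $r$ parts whose convex hulls have a common point.

**Lemma 1.** In any list of $N\ge1$ scenarios, with repetitions allowed, some generator is unsettled in at least $N/(m+1)$ of them.

*Proof:* Let the scenarios be $(\gamma^j,w^j)$, and put $r=\lceil N/(m+1)\rceil$. Suppose that every generator is unsettled in at most $r-1$ of them.

Partition the prices $\gamma^j$ into $r$ parts whose convex hulls contain a common point $c$. Then $c\ge0$. Set $\delta_i=\pi_i^+(c)-\pi_i^-(c)\ge0$.

Fix a part $J$, and write $c=\sum_{j\in J}\mu_j\gamma^j$ as a convex combination. Define
$$T_i(J)=\sum_{j\in J}\mu_j\big[\rho(\gamma^j,w_i^j)-\rho(c,w_i^j)\big].$$
Since $\sum_j\mu_j(\gamma^j-c)=0$, condition (3) gives
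$$\sum_iT_i(J)=\sum_{j\in J}\mu_j(\gamma^j-c)^\intercal\Big(\sum_iy_i^j-p\Big)=-\sum_{j\in J}\mu_j\,c^\intercal\Big(\sum_iy_i^j-p\Big)\le0. \tag{6}$$

Let $n_i(J)$ count the scenarios of $J$ in which $i$ is unsettled. We claim that
$$T_i(J)\ge\big(1-n_i(J)\big)\delta_i. \tag{7}$$

*Case $n_i(J)=0$.* By convexity,
$$\sum_j\mu_j\rho(\gamma^j,w_i^j)=\sum_j\mu_j\pi_i^+(\gamma^j)\ge\pi_i^+(c).$$
Each $w_i^j$ lies in $A_i$, so $\rho(c,w_i^j)\le\pi_i^-(c)$. Hence $T_i(J)\ge\delta_i$.

*Case $n_i(J)=1$.* Since $\rho$ is affine in the price,
$$T_i(J)=\sum_{j,l\in J}\mu_j\mu_l\big[\rho(\gamma^j,w_i^j)-\rho(\gamma^j,w_i^l)\big].$$
Terms with $j=l$ vanish. If $j\ne l$, generator $i$ is settled in at least one of the two scenarios. If it is settled in $j$, then $w_i^j$ is optimal over $Q_i$ at $\gamma^j$, so the bracket is nonnegative. If it is settled in $l$, then $w_i^l\in A_i$, and the bracket is nonnegative by (4). Hence $T_i(J)\ge0$.

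*Case $n_i(J)\ge2$.* By (4) and convexity, $\sum_j\mu_j\rho(\gamma^j,w_i^j)\ge\pi_i^-(c)$. Also, $\rho(c,w_i^j)\le\pi_i^+(c)$. Hence $T_i(J)\ge-\delta_i$. This completes the proof of (7).

By assumption, $\sum_J(1-n_i(J))\ge1$ for every $i$. Summing (7) over all parts and generators, and using (6), gives $\sum_i\delta_i\le0$. Thus $U^+_S(c)=U^-_S(c)$. For any part $J$, convexity and (5) now give
$$V^+(S)\le U^+_S(c)=U^-_S(c)\le\sum_{j\in J}\mu_jU^-_S(\gamma^j)<V^+(S),$$
a contradiction. ∎

### B. The selection rule

*Proof of Theorem 1:* Let $\mathcal C$ be the family of sets of unsettled generators, over all scenarios. It is a finite family of subsets of $\mathcal G\setminus S$, and it depends only on known data. By Lemma 1 with $N=1$, its members are nonempty. If $S$ is not a certificate, an optimal primal-dual pair of $(P^-_S)$ is a scenario, so $\mathcal C\neq\emptyset$.

We first show that there are weights $s\ge0$ on $\mathcal G\setminus S$ with
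$$\sum_is_i\le m+1,\qquad s(C)\ge1\quad\forall C\in\mathcal C. \tag{8}$$
By LP duality, the least possible total weight equals
$$\max\Big\{\sum_C\xi_C:\ \xi\ge0,\ \sum_{C\ni i}\xi_C\le1\ \ \forall i\Big\}.$$
Take a rational maximizer with common denominator $D$. List $D\xi_C$ copies of a scenario for each $C$. Each generator is unsettled in at most $D$ entries, so Lemma 1 gives $D\sum_C\xi_C\le(m+1)D$. This proves (8).

The algorithm starts with $S=\emptyset$ and counters $\kappa_i=0$. While $S$ is not a certificate, it computes weights satisfying (8). It raises each $\kappa_i$, $i\notin S$, at rate $s_i$ until one of these counters equals $b_i$. It then convexifies that generator.

Let $\Gamma$ be a certificate, and suppose that $S$ is not exact. The set $\Gamma'=\Gamma\cup S$ is also a certificate. Let $\gamma$ minimize $U^+_{\Gamma'}$, and let $w$ solve $(P^-_{\Gamma'})$. Every term in (2), written for $\Gamma'$, vanishes. Moreover, $\bar Z-\sum_iz_i=V^*<V^+(S)$. Thus $(\gamma,w)$ is a scenario whose unsettled generators lie in $\Gamma\setminus S$. By (8), $s(\Gamma\setminus S)\ge1$.

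Let $t$ be the total time for which counters have been raised when $S$ first becomes exact. No counter exceeds its $b_i$, so
$$b(\Gamma)\ge\kappa(\Gamma)\ge t,\qquad b(S)\le\kappa(\mathcal G)\le(m+1)t.$$
This proves the bound. The stopping claim follows from Proposition 2, and optimality follows from Theorem 4. ∎

## V. Iterative Algorithms for Convex Hull Pricing

The family $\mathcal C$ can be exponentially large. We now obtain suitable weights from LPs of polynomial size, at the cost of a factor two.

### A. Methodology background

Fix $S$ and a price $c\ge0$. Choose profit maximizers at $c$: a point $w_i\in P_i$ for $i\in S$, and points $a_i\in A_i$ and $q_i\in Q_i$ for $i\notin S$. For $i\notin S$, put $w_i=(a_i+q_i)/2$ and $d_i=q_i-a_i$. Define the affine function
$$\Phi(\gamma)=\bar Z-\gamma^\intercal p+\sum_i\rho(\gamma,w_i)$$
and, for $i\notin S$, the weights
$$s_i=\max\Big\{g^\intercal d_i:\ g\in\mathbb R^{m+1},\ \sum_{j\notin S}|g^\intercal d_j|\le1\Big\}. \tag{9}$$

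Each weight is the value of an LP. By scaling,
$$|g^\intercal d_i|\le s_i\sum_{j\notin S}|g^\intercal d_j|\qquad\forall g. \tag{10}$$
The following bound is standard.

**Lemma 2.** We have $\sum_is_i\le m+1$. If some $d_i\neq0$, then $\sum_is_i\ge1$.

*Proof:* The vectors $(g^\intercal d_i)_{i\notin S}$ form a space of dimension $r\le m+1$. If $r=0$, all weights vanish. Otherwise, choose $v^1,\dots,v^r$ in its $\ell_1$ unit ball with the largest absolute determinant. By Cramer's rule, every vector in the ball is a combination of these with coefficients in $[-1,1]$. Hence $s_i\le\sum_l|v^l_i|$, and summing over $i$ gives the first claim. For the second, sum (10) over $i$ for a $g$ with some $g^\intercal d_i\ne0$. ∎

**Lemma 3.** If $s(\Gamma\setminus S)\le\sigma<1/2$, then
$$\Phi(\gamma)\le U^+_\Gamma(\gamma)\quad\forall\gamma\ge0, \tag{11}$$
$$V^+(S)\le\Phi(c)+\frac{\Phi(c)-V^-(\Gamma)}{1-2\sigma}. \tag{12}$$

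*Proof:* Put $\ell_i(\gamma)=\rho(\gamma,q_i)-\rho(\gamma,a_i)=(\gamma,-1)^\intercal d_i$. For $i\notin\Gamma\cup S$, both $a_i$ and $q_i$ lie in $Q_i$, so
$$\pi_i^+(\gamma)\ge\rho(\gamma,w_i)+\tfrac12|\ell_i(\gamma)|.$$
For $i\in\Gamma\setminus S$, we have $a_i\in P_i$, so
$$\pi_i(\gamma)\ge\rho(\gamma,w_i)-\tfrac12|\ell_i(\gamma)|.$$
For $i\in S$, we have $\pi_i(\gamma)\ge\rho(\gamma,w_i)$. Summing and applying (1) and (10),
$$U^+_\Gamma(\gamma)\ge U^+_{\Gamma\cup S}(\gamma)\ge\Phi(\gamma)+\big(\tfrac12-\sigma\big)\sum_{i\notin S}|\ell_i(\gamma)|.$$
This proves (11).

At $c$, we have $\ell_i(c)=\pi_i^+(c)-\pi_i^-(c)\ge0$. With $\Delta=\sum_{i\notin S}\ell_i(c)$, this gives $U^\pm_S(c)=\Phi(c)\pm\Delta/2$. Again by (1) and (10),
$$V^-(\Gamma)\le U^-_{\Gamma\cup S}(c)\le U^-_S(c)+\sum_{i\in\Gamma\setminus S}\ell_i(c)\le\Phi(c)-(1-2\sigma)\frac\Delta2 .$$
Combining this with $V^+(S)\le\Phi(c)+\Delta/2$ proves (12). ∎

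Fix $h>0$. A *counter step* adds $hs_i$ to $\kappa_i$ for each $i\notin S$, and then moves every generator with $\kappa_i\ge1$ into $S$. Initially, $S$ is empty and all counters are zero.

**Lemma 4.** After $t$ counter steps, $|S|\le h(m+1)t$. For any $\Gamma$ and $\sigma>0$, at most $(1+1/(h\sigma))|\Gamma|$ steps begin with $s(\Gamma\setminus S)\ge\sigma$.

*Proof:* The first claim follows from Lemma 2. At most $|\Gamma|$ steps move a member of $\Gamma$ into $S$. Every other step with $s(\Gamma\setminus S)\ge\sigma$ raises $\sum_{i\in\Gamma}\min\{1,\kappa_i\}$ by at least $h\sigma$. This sum never exceeds $|\Gamma|$. ∎

### B. The detailed algorithm

The *midpoint LP* is obtained from $(P^+_S)$ by requiring, for $i\notin S$,
$$w_i=\tfrac12(a_i+q_i),\qquad a_i\in A_i,\quad q_i\in Q_i.$$
With the example sets of Section II, half of each unconvexified generator is held at the ISO's commitment, and the other half is relaxed.

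> **Algorithm 1: The midpoint algorithm**
>
> 1. Set $S=\emptyset$ and $\kappa=0$.
> 2. While $V^+(S)>V^-(S)$:
>    - Solve the midpoint LP, and set $d_i=q_i-a_i$ for $i\notin S$.
>    - Compute the weights (9).
>    - Perform one counter step, convexifying the generators that enter $S$.
> 3. Return an optimal dual vector of $(P^+_S)$.

**Theorem 2.** Algorithm 1 returns a convex hull price. For fixed rational $h$ and polytopes given by rational extended formulations, it runs in polynomial time. Moreover:

(i) The set $S$ is exact after at most $(1+2/h)k^*$ iterations. When it first becomes exact, $|S|\le(2+h)(m+1)k^*$. Under Condition 1, the algorithm stops at that point.

(ii) Let $h=2$. For every integer $k\ge0$, after $3k$ iterations or at earlier termination, $|S|\le6(m+1)k$, and every optimal dual vector $\gamma$ of $(P^+_S)$ satisfies
$$U(\gamma)\le V^*+3\varepsilon_k .$$

*Proof:* Let $c$ be an optimal dual vector of the midpoint LP. By Lagrangian optimality, the points $a_i$, $q_i$, and $w_i$ $(i\in S)$ of its solution maximize profit at $c$. Lemma 3 therefore applies. Feasibility and complementary slackness give
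$$\Phi(\gamma)-\Phi(c)=\gamma^\intercal\Big(\sum_iy_i-p\Big)\ge0\qquad\forall\gamma\ge0 .$$
If $s(\Gamma\setminus S)\le\sigma<1/2$, then (11) yields $\Phi(c)\le V^+(\Gamma)$. By (12),
$$V^+(S)\le V^+(\Gamma)+\frac{V^+(\Gamma)-V^-(\Gamma)}{1-2\sigma}. \tag{13}$$

For (i), let $\Gamma$ be a certificate of size $k^*$. By (13), every iteration that begins with an inexact $S$ has $s(\Gamma\setminus S)\ge1/2$. Lemma 4 gives both bounds, and Proposition 2 gives the stopping claim.

For (ii), let $\Gamma$ attain $\varepsilon_k$. If the algorithm stops within $3k$ iterations, then $S$ is exact. Otherwise, by Lemma 4, one of the first $3k+1$ iterations begins with $s(\Gamma\setminus S)<1/4$. At its start, (13) gives
$$V^+(S)\le V^+(\Gamma)+2\varepsilon_k\le V^*+3\varepsilon_k.$$
By (1), this bound persists as $S$ grows. Lemma 4 bounds $|S|$.

Finally, if all $d_i$ vanish, the midpoint solution is feasible for $(P^-_S)$. Then $V^+(S)\le U^+_S(c)=\Phi(c)\le V^-(S)$, which cannot happen inside the loop. Hence $\sum_is_i\ge1$ in each iteration. Lemma 4, with $\Gamma=\mathcal G$ and $\sigma=1$, limits the run to $(1+1/h)n$ iterations. Each solves at most $n+3$ LPs of polynomial size, and the final set is a certificate. ∎

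**Remark 2.** With $h=2$, exactness takes at most $2k^*$ iterations and $4(m+1)k^*$ generators. The algorithm needs to know neither $k^*$ nor $\varepsilon_k$. Part (ii) bounds the loss when a market deadline interrupts it.

### C. Complementary algorithm

When $k^*$ is large, one may prefer a few large batches whose members are processed in parallel. Suppose that an integer $k\ge\max\{k^*,1\}$ is known, and that all convex hull prices lie in $\Omega=[0,M]^m$, where $M>0$. Let
$$\Lambda=M\max\Big\{\Big\|\sum_iy_i-p\Big\|_1:\ w_i\in Q_i\ \ \forall i\Big\}.$$
Starting with the region $\Omega$ and $h=2$, repeat the following round.

*Step 1:* Let $c$ be the centroid of the region. Compute $a_i$ and $q_i$ at $c$ for $i\notin S$.

*Step 2:* Perform $12k$ counter steps with these points fixed, recomputing (9) as $S$ grows. This needs no new hulls. Convexify the selected generators in one batch.

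*Step 3:* Choose one of the $12k$ steps uniformly at random. Form $\Phi$ for the set $S$ at the start of that step. Intersect the region with $\{\gamma:\Phi(\gamma)\le\Phi(c)\}$.

**Theorem 3.** Under these assumptions, let $0<\epsilon<1$ and $R=\lceil3m\ln(1/\epsilon)\rceil$. After $R$ rounds, $|S|\le24(m+1)kR$, and with probability at least $3/4$,
$$V^+(S)\le V^*+3\epsilon\Lambda .$$

*Proof:* Lemma 4 bounds $|S|$. Fix a certificate $\Gamma$ with $|\Gamma|\le k$. Over the whole run, at most $3k$ steps have $s(\Gamma\setminus S)\ge1/4$. The expected number of these chosen in Step 3 is at most $3k/(12k)=1/4$. Assume that none is chosen.

Let $\gamma^\circ$ minimize $U^+_\Gamma$. It is a convex hull price, so it lies in $\Omega$. By (11), $\Phi(\gamma^\circ)\le V^*$ in every round.

We claim that some round has $\Phi(c)\le V^*+\epsilon\Lambda$. This is clear if some $\Phi$ is constant. Otherwise, each cut passes through the centroid and retains at most a fraction $1-1/e$ of the volume [20]. Since $(1-1/e)^R<\epsilon^m$, some round removes a point $\gamma'$ of $(1-\epsilon)\gamma^\circ+\epsilon\Omega$. In that round,
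$$\Phi(c)<\Phi(\gamma')\le\Phi(\gamma^\circ)+\epsilon\Lambda\le V^*+\epsilon\Lambda .$$
Now apply (12) with $\sigma=1/4$ and $V^-(\Gamma)=V^*$, followed by (1). ∎

Theorem 3 counts only batches and generators. Centroids are expensive to compute exactly, but they can be approximated by sampling [21].

## VI. Worst-Case Instances

The following bounds hold in the information model of Section II. They concern general polyhedral resources, and do not exclude better rules that exploit the data of a particular generator class.

**Theorem 4.** For all $m,k\ge1$, there is a family of instances satisfying Condition 1, with $k^*\le k$, on which every deterministic algorithm needs $(m+1)k$ convexifications in the worst case to reach an exact set. Every randomized algorithm needs at least $(m+1)k/6$ in expectation on some instance.

*Proof:* Take groups $0,\dots,m$, each with $k$ generators. Each generator has one known schedule, which forms $A_i$, and one alternative output:

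- In group $j\ge1$, the known schedule is $(0,0)$, and the alternative is the $j$th unit vector.
- In group $0$, the known schedule is $(\mathbf 1,m+2)$, and the alternative is $0$.

Set $p=k\mathbf 1$ and $\bar Z=k(m+2)$. The set $Q_i$ is the hull of the known schedule and the alternative at costs $0$ and $1$. A *spurious* generator has $P_i=A_i$. For a *genuine* one, $P_i$ is the hull of the known schedule and the alternative at cost $1$.

Every point of $P_i\setminus A_i$ is available more cheaply in $Q_i$, so Condition 1 holds. If group $j$ has $r_j$ genuine members, then
$$U(\gamma)=\sum_{j=1}^m r_j(\gamma_j-1)^++r_0\,(m+1-\mathbf 1^\intercal\gamma)^+ .$$

Consider the instances in which one group is entirely spurious and each other group has one genuine member. The spurious group is a certificate, with $V^*=0$. Indeed, its lower function $U^-_\Gamma$ vanishes identically. Its upper function vanishes at $\gamma=0$ if it is group $0$, and at $m+2$ times the $j$th unit vector if it is group $j\ge1$.

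If $S$ does not contain the spurious group, then
$$U^+_S(\gamma)\ge\sum_{j=1}^m(\gamma_j-1)+(m+1-\mathbf 1^\intercal\gamma)=1 .$$
Thus every exact set contains that group.

Against a deterministic algorithm, declare a generator genuine precisely when it is the last of its group to be convexified and some other group is still incomplete. Exactness then requires all $(m+1)k$ generators.

For the randomized bound, it suffices to consider a deterministic algorithm on a random instance. Mark one uniformly random member of each group. Consider a reference run in which all marked members are genuine, extended until every generator is convexified. Suppose that it reaches the marked member of group $j$ at time $t_j$, as the $X_j$th member of that group.

By symmetry, the $X_j$ are independent and uniform on $\{1,\dots,k\}$. Also,
$$\sum_jt_j\ge\sum_jX_j+\sum_{j<l}\min\{X_j,X_l\}.$$
Now make a uniformly random group $j$ entirely spurious. The run is unchanged until time $t_j$, and it cannot reach exactness earlier. Since $\mathbb E\min\{X_j,X_l\}\ge k/3$, the expected number of convexifications is at least $k/2+mk/6$. ∎

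**Theorem 5.** For all $k,B\ge2$, there is a family of instances with $m=1$, $n=(k-1)B+2$, and $k^*\le k$ with the following property. Every deterministic algorithm that always reaches an exact set of fewer than $B$ generators needs at least $k$ batches on some instance.

*Proof:* See the Appendix. The polytopes used there have a number of vertices exponential in $k$. ∎

**Remark 3.** Even when all hulls are known, a smallest certificate is hard to find. Take $p=0$, $A_i=P_i=\{0\}$, and $Q_i=\mathrm{conv}\{0,(y_i,z_i)\}$. Then $k^*$ is the fewest inequalities $\gamma^\intercal y_i\le z_i$ whose deletion leaves a system with a nonnegative solution. When $m$ is part of the input, this number is NP-hard to approximate within any constant factor [22].

## VII. Conclusion

When hulls are revealed only by convexification, the optimal deterministic ratio for making the pricing LP exact is $m+1$, independently of the number of generators and of their data. The midpoint algorithm comes arbitrarily close to twice this ratio in polynomial time, and it bounds the excess uplift throughout its run.

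These are worst-case guarantees, and they are informative when $k^*$ is small compared with $n/m$. We have not tested the algorithms on market data. It remains open whether the factor $m+1$ can be attained in polynomial time.

## Appendix: Proof of Theorem 5

Take a complete $B$-ary tree of depth $k$. Give each node $\nu$ an interval $I_\nu\subset(0,\infty)$ with center $o_\nu$ and radius $r_\nu>0$. The intervals of its children are disjoint, ordered from left to right, and contained in its middle third.

Set $W_k=1$. For $j<k$, set $\omega_j=2BW_{j+1}$ and $W_j=\omega_j+BW_{j+1}$.

A leaf carries the function $|\gamma-o_\nu|$. An internal node at depth $j$ has a hidden pointer $l\in\{1,\dots,B\}$ to one of its children. With $x=\gamma-o_\nu$ and $t=(2l-B-1)W_{j+1}$, it carries
$$f^-_\nu=\omega_j|x|,\qquad f_\nu=\max\{\omega_j|x|,\ \tfrac12\omega_jr_\nu-tx\},\qquad f^+_\nu=\omega_j\max\{|x|,r_\nu\}.$$

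Since $|t|<\omega_j/2$, these functions have the following properties:

- They satisfy $f^-_\nu\le f_\nu\le f^+_\nu$, with equality outside $I_\nu$.
- On the middle third of $I_\nu$, the function $f_\nu$ has slope $-t$ and is strictly below $f^+_\nu$.
- The functions in the subtree of $\nu$ have total slope $-W_j$ to the left of $I_\nu$, and $W_j$ to its right.

Create one generator for the root, and one fully known generator for all leaves. For $1\le j<k$ and $1\le l\le B$, create a generator $(j,l)$ for all depth-$j$ nodes that are $l$th children. All nodes of a generator share one pointer.

The profit functions $\pi_i^-,\pi_i,\pi_i^+$ are the sums of the corresponding node functions. They arise from nested polytopes, as follows. Record each affine piece $\gamma y-z$ as the point $(y,z)$. Let $A_i$ be the hull of the pieces of $\pi_i^-$, and add those of $\pi_i$ to obtain $P_i$. To obtain $Q_i$, add to $A_i$ the pieces of $\pi_i^+$ and those of $\pi_i$ for every possible pointer. Set $p=0$. The sum of the $\pi_i^-$ is nonnegative, so the inner LP is feasible by duality.

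Follow the pointers from the root to a leaf. On the interval of the chosen child $l$ of a depth-$j$ node, the subtrees of its siblings have total slope
$$\big[(l-1)-(B-l)\big]W_{j+1}=t .$$
This cancels the slope of the parent. On the interval of the final leaf, $U$ therefore equals a constant plus the distance to the center $\gamma^*$ of that leaf. By convexity, $\gamma^*$ is the unique convex hull price.

On this interval, $f^-_\nu=f_\nu=f^+_\nu$ for every internal node off the path. Hence the $k$ generators owning the internal path nodes form a certificate. If $S$ omits one of them, then $U^+_S(\gamma^*)>V^*$, while $U^+_S\ge U>V^*$ elsewhere. Thus every exact set contains all $k$ of them.

Finally, fix the pointers adversarially. When a batch convexifies a generator at depth $j<k-1$, choose its pointer $l$ so that generator $(j+1,l)$ is still unconvexified after that batch. This is possible while fewer than $B$ generators have been convexified. Pointers that are never revealed are chosen arbitrarily. If all $k$ path generators are convexified, each after the root must enter in a later batch than its predecessor. At least $k$ batches are therefore needed. ∎
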